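# The Markov Blanket under 0/1-Loss: A Sharp Failure Rate for Random Binary Networks of Bounded In-Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsamardinos and Aliferis [9] showed that the Markov Blanket solves the feature selection problem for calibrated classification, and suggested that 0/1-Loss would often call for fewer or different features. We determine how often this happens in the sample limit, for Bayesian Networks with binary variables, bounded in-degree and uniformly random parameters. If the blanket has $m$ members, it is the unique solution under 0/1-Loss except with probability at most $5^{-m/3+o(m)}$. The same bound holds simultaneously for all ratios of misclassification costs in a subexponential range. The exponent is the best possible once three parents are allowed, and it is attained when each child of the target has two further parents of its own. We also find the exact exponent for every polytree of bounded in-degree in which the target has no parents.

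## 1 Feature Selection under 0/1-Loss

In this section we define the problem, summarize the results and discuss earlier work.

Tsamardinos and Aliferis [9] (hereafter TA) proved that no definition of relevancy solves the feature selection problem for every metric. They also gave a positive result. In a faithful Bayesian Network, the Markov Blanket $MB(T)$ of the target $T$ is the solution under Mean-Squared Loss. The blanket consists of the parents of $T$, its children, and their other parents.

A classifier judged by 0/1-Loss only has to find the likelier class. Accordingly, TA consider it "quite probable" that this loss needs only part of the blanket, or needs features outside it [9, Section 6]. Their remark is informal. We make it quantitative using Lebesgue measure on the parameters, the measure under which faithfulness itself holds almost surely [7].

**Definition 1. Solution at $\tau$.** Let a false positive cost $e^\tau$ and a false negative cost 1, so that $\tau=0$ is 0/1-Loss. The *risk* of a feature subset is the least expected loss of any classifier that uses it. A *solution at $\tau$* is a subset of least risk that, subject to this, has the fewest features.

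This is TA's problem $FSP_2$ in the sample limit.

**Definition 2. Random Network.** Let $G$ be a directed acyclic graph on binary variables, and let $m=|MB(T)|$. We call $G$ *$d$-bounded* if $T$ and each of its children have at most $d$ parents. In the *random network* on $G$, all parameters $P(V=1\mid\text{values of the parents of }V)$ are independent and uniform on $(0,1)$.

**Definition 3. Failure Probability.** For $R\ge0$, $\pi_R(G)$ is the probability that there is some $\tau\in[-R,R]$ at which $MB(T)$ is not the unique solution.

**Definition 4. Weight of a Graph.** Fix a topological order of the children of $T$. For a child $c$, let $S_c$ consist of those parents of $c$ that are not $T$, not children of $T$, and not parents of an earlier child. The *weight* of $G$ is
$$\Lambda=\Lambda(G)=\prod_c\frac1{2^{|S_c|}+1}.$$

In a $d$-bounded graph, $|S_c|\le d-1$ and $m-d\le\sum_c(|S_c|+1)\le m$. In particular $\Lambda\ge2^{-m}$.

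Our main result, Theorem 3, is that $\pi_R(G)\le e^{R+o(m)}\Lambda(G)$ for every $d$-bounded graph, with $d$ fixed. Theorem 1 gives graphs with $\pi_0(G)\ge\Lambda(G)$. Together they determine the worst case (Theorem 4):

| Parents allowed | Largest value of $\pi_0(G)$ |
|---|---|
| $d=1$ | $2^{-m+o(m)}$ |
| $d=2$ | $3^{-m/2+o(m)}$ |
| any fixed $d\ge3$ | $5^{-m/3+o(m)}$ |

The closest work on feature selection is by Nilsson et al. [8]. They showed that, for strictly positive distributions with a unique Bayes classifier, the features it uses are strongly relevant in the sense of Kohavi and John [5]. They also showed that the converse can fail. We know of no earlier estimate of how often it fails. Volumes of parameter sets have been used to study other questions, including the optimality of the Simple Bayes classifier [3] and strong faithfulness [10].

The closest mathematical work concerns random subset sums. The typical difference in an optimal partition of $n$ random numbers has order $\sqrt n\,2^{-n}$ [4, 1]. Lueker [6] proved that random subset sums are exponentially dense except with exponentially small probability (see also [2]). We borrow his idea of following the measure of the set of reachable targets. Those results do not suffice here. We need the exact exponent of the failure probability, and our summands come from tables whose arguments may overlap.

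## 2 Relevancy and Log-Odds

In this section we restate the problem in terms of a random sum. Logarithms are natural unless a base is shown. For $U\subseteq\mathbb R$, $|U|$ denotes Lebesgue measure.

Given all features, the log-odds of $T=1$ depend only on the value $x\in\{0,1\}^{MB(T)}$ of the blanket. They equal
$$F(x)=\sum_f L_f(x),$$
with one *table* $f$ for $T$ and one for each child. The *scope* of a table is the set of features it reads. A table has at most $d$ features in its scope and at most $2^d$ entries.

The scope of the table of $T$ is the set of parents of $T$. Its entries are independent logits of uniform variables, so they have density at most $\min(1/4,e^{-|t|})$.

The scope of the table of a child $c$ consists of $c$ and its parents other than $T$. For each value of these parents the table has an independent *row*
$$(L_0,L_1)=\Big(\log\frac{1-q}{1-p},\ \log\frac qp\Big),$$
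indexed by the value of $c$. Here $p$ and $q$ are the probabilities of $c=1$ under $T=0$ and $T=1$.

**Definition 5. Needed Feature.** A feature $V\in MB(T)$ is *needed at $\tau$* if $\tau$ lies strictly between $F(x)$ and $F(x')$ for some $x,x'$ that differ only in $V$.

**Lemma 1.** *If every member of $MB(T)$ is needed at $\tau$, then $MB(T)$ is the unique solution at $\tau$.*

*Proof.* The blanket attains the least risk. Every joint value of the features has positive probability. Hence a classifier of least risk outputs 1 wherever $F>\tau$ and 0 wherever $F<\tau$, and so it reads every needed feature. ∎

**Lemma 2.** *A row has the following properties.*

*(a) Its entries have opposite signs, it has the same law as its negative, and $e^{-\max(L_0,L_1)}$ is uniform on $(0,1)$.*

*(b) Each entry has density $e^{-|t|}/2$. The difference $L_1-L_0$ has density at most $1/4$, even given $p$ or given $q$. The joint density of $(L_0,L_1)$ at the image of $(p,q)$ is at most $1/|p-q|$.*

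*(c) $\mathbb E\,e^{\min(|L_0|,|L_1|)}<\infty$.*

*(d) $\mathbb E\,[1/(e^{\lambda L_0}+e^{\lambda L_1})]\le1/2$ for every real $\lambda$.*

*Proof.* (a) The signs are clear, and exchanging $p$ and $q$ negates the row. Given $p<q$, we have $e^{-\max(L_0,L_1)}=p/q$, which is uniform. The case $p>q$ is symmetric.

(b) Each entry is a difference of independent standard exponential variables, and $L_1-L_0=\operatorname{logit}q-\operatorname{logit}p$. The map $(p,q)\mapsto(L_0,L_1)$ is injective for $p\ne q$, because $pe^{L_1}+(1-p)e^{L_0}=1$. Its Jacobian has absolute value $|p-q|/(pq(1-p)(1-q))$.

(c) If $p<q$ and both entries exceed $t$ in absolute value, then $p<e^{-t}$ and $1-q<e^{-t}$. So the minimum exceeds $t$ with probability at most $2e^{-2t}$.

(d) Put $u=e^{\lambda L_0}$ and $v=e^{\lambda L_1}$. Since $(1-u)(1-v)\le0$,
$$\frac1{u+v}+\frac1{u^{-1}+v^{-1}}=\frac{1+uv}{u+v}\le1.$$
The two terms on the left have equal expectations by (a). ∎

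The least of $N$ independent uniform variables has mean $1/(N+1)$. Thus the largest entry $Y$ among $N$ independent rows satisfies
$$\mathbb E\,e^{-Y}=\frac1{N+1}.\tag{1}$$

## 3 Networks That Need No Features

We begin with the examples. In them the blanket fails because the likelier class is the same for every value of the features.

**Theorem 1.** *Suppose that $T$ has no parents and that the scopes of its children are disjoint. Then the empty set is the solution under 0/1-Loss with probability between $\Lambda(G)$ and $2\Lambda(G)$.*

*Proof.* Almost surely $F$ never vanishes, and then the empty set is the solution exactly when $F$ has constant sign.

Let $b$ be the single entry of the table of $T$. Let $Y_c\ge0$ be the largest entry of the table of $c$, which has $2^{|S_c|}$ rows. The scopes are disjoint, so $\max F=b+\sum_cY_c$. Hence
$$P(\max F<0)=\mathbb E\,\frac1{1+\exp\sum_cY_c}.$$
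By (1) and independence, this lies between $\Lambda/2$ and $\Lambda$. By symmetry, $P(\min F>0)$ is the same. ∎

The scopes of the children are disjoint in every polytree, since a shared feature would close an undirected cycle through $T$.

## 4 The Log-Odds Leave No Large Gaps

A weak feature is needed only if the remaining evidence can come very close to the threshold. In this section we bound the probability that it cannot. A set is *$\varepsilon$-dense* in an interval if every point of the interval is within $\varepsilon$ of the set.

**Theorem 2.** *Fix $d$ and $k_0$, and let $G$ be $d$-bounded. Let $\sigma$ assign values to at most $k_0$ members of the blanket. Let $\mathcal F$ be a set of tables, including that of $T$, whose scopes are fully assigned by $\sigma$. Put*
$$H=\Big\{\sum_{f\notin\mathcal F}L_f(x):x\text{ extends }\sigma\Big\}.$$
*Then for all $r\ge0$ and $0<\varepsilon\le1$,*
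$$P\big(H\text{ is not }\varepsilon\text{-dense in }[-r,r]\big)\le e^{r+o(m)}\Lambda/\varepsilon,$$
*where the term $o(m)$ depends only on $d$ and $k_0$.*

The proof occupies the rest of the section. We first remove a few tables with very large entries. We then use almost all the other tables to reach a set of targets of constant measure, which is where $\Lambda$ arises. A small reserve of tables reaches nearly all remaining targets.

Fix $\delta\in(0,1/(4d))$ and let $m$ be large. It suffices to bound the probability that $2\varepsilon$-density fails by $e^{r+O(\delta\log(1/\delta))m}\Lambda/\varepsilon$, with an implied constant depending only on $d$. We may assume $r\le m$ and $\varepsilon\ge2^{-m}$, since otherwise this bound exceeds 1.

### 4.1 Removing the Largest Tables

For $f\notin\mathcal F$, let $X_f$ be the largest absolute value of an entry of $f$. By Lemma 2(b),
$$\mathbb E\,e^{\theta X_f}\le\frac{2^d}{1-\theta}\qquad(0<\theta<1).\tag{2}$$
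Put $C=2(d+2)$. Markov's inequality with $\theta=1/2$ shows that, except with probability $e^{-m}$,
$$\sum_{f\notin\mathcal F}X_f\le Cm.\tag{3}$$

Consider the thresholds $K=2^j\sqrt m$ for integers $0\le j\le\frac12\log_2m$. Let $\mathcal B_K=\{f\notin\mathcal F:X_f>K\}$. Summing geometric series gives
$$\sum_KK(1+|\mathcal B_K|)\le2m+2\sum_{f\notin\mathcal F}X_f.$$
So under (3), some threshold satisfies
$$K(1+|\mathcal B_K|)\le\frac{4(C+1)m}{\log_2m}.\tag{4}$$
By a union bound, it is enough to fix $K$ and bound the probability that density fails while (3) and (4) hold.

Condition on the set $\mathcal B_K$, assumed to satisfy (4), and on the entries of its tables. We do not condition on (3). The rows of the tables outside $\mathcal F\cup\mathcal B_K$ stay independent, and each is now conditioned to lie in $[-K,K]^2$. Since $K\ge\sqrt m$, this multiplies the joint density of a table by at most $1+o(1)$.

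Extend $\sigma$ by giving the value 0 to all unassigned features in the scopes of $\mathcal B_K$. These tables now contribute a constant $Z$, with $|Z|\le\sum_{f\in\mathcal B_K}X_f$. Let $a\le k_0+d|\mathcal B_K|$ be the number of assigned features, and put
$$D=\lceil(a+2)K\rceil=O(m/\log m).$$

We arrange the remaining choices in a tree. It has one level for each child $c$ whose table lies outside $\mathcal F\cup\mathcal B_K$, in the order of Definition 4.

* If $c$ is unassigned, the level is *free*. A node has one branch for each joint value of $c$ and the unassigned members of $S_c$.
* If $c$ is assigned, the level is *forced*. A node has a single branch, which sets the unassigned members of $S_c$ to 0.

In both cases the scope of $c$ is now determined, and we label the branch with the corresponding entry. The labels leaving a free node are the $2N_c$ entries of $N_c\le2^{d-1}$ distinct rows. Nodes on one level may share rows, but different levels are independent. If the labels of a complete path sum to $y$, then $Z+y\in H$.

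There are at most $a$ forced levels. Each assigned feature changes or removes at most one factor of $\Lambda$, so
$$\prod_{c\text{ free}}\frac1{N_c+1}\le2^{da}\Lambda.\tag{5}$$

For a node $v$, define
$$B_v=\{t:|t+y|\le\varepsilon\text{ for the label sum }y\text{ of some path from }v\text{ to a leaf}\},$$
$$\rho_v(t)=|B_v\cap[t-D,t+D]|.$$
If the branch from $v$ to its successor $w$ has label $y_w$, then $B_v=\bigcup_w(B_w-y_w)$. Moreover,
$$\rho_v(t)\ge\varepsilon\quad\text{whenever }|t|\le K.\tag{6}$$
To see this, start at $t$ and, at each free level, add a label whose sign is opposite to that of the running total. The final total has absolute value at most $(a+1)K\le D-1$.

### 4.2 Reaching a Set of Constant Measure

Let $\Lambda_v$ be the product of $1/(N_c+1)$ over the free levels between $v$ and the leaves.

**Lemma 3.** *There is $\nu\in(0,1]$, depending only on $d$ and $\delta$, such that for large $m$, every node $v$ and every real $t$,*
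$$P(\rho_v(t)<\nu)\le e^{|t|+2\delta m}\Lambda_v/\varepsilon.$$

*Proof.* Put $\delta'=\delta/2^{d+2}$. We choose four constants in turn, so that they work for every $N\le2^{d-1}$. In these choices the $y_w$ are the entries of $N$ unconditioned rows.

1. Call the rows *tame* if in each of them $p$, $q$, $1-p$, $1-q$ and $|p-q|$ are all at least $1/M$. In that case all $|y_w|\le\log M$. By Lemma 2(c), choose $M\ge2$ with $\mathbb E[e^{\min_w|y_w|};\text{ not tame}]\le\delta'$.

2. Choose $t_0>0$ with $\exp((\log M)^2/(2t_0))\le1+\delta'$, and put $\Gamma(t)=\exp\sqrt{t^2+t_0^2}$. Then $|(\log\Gamma)'|\le1$ and $(\log\Gamma)''\le1/t_0$.

3. The ratio $\min_w\Gamma(t+y_w)/\Gamma(t)$ is at most $e^{\min_w|y_w|}$. It tends to $e^{-\max_wy_w}$ as $t\to-\infty$. By dominated convergence, (1) and symmetry, choose $t_1$ so that its expectation is at most $1/(N+1)+\delta'$ whenever $|t|>t_1$.

4. Put $\nu=\delta'/(2\cdot8^dM^3)$.

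Let $h(\rho)=1/\max(\rho,\varepsilon)$ for $\rho<\nu$, and $h(\rho)=0$ otherwise. This function is nonincreasing, and it is at least 1 for $\rho<\nu$. We prove bounds of the form
$$\mathbb E\,h(\rho_v(t))\le\kappa\,\Gamma(t)\quad\text{for all }t,\tag{7}$$
working up from the leaves, where $\kappa=1/\varepsilon$ suffices. We claim that a forced level multiplies $\kappa$ by at most $e^K$, and a free level by at most $e^\delta/(N_c+1)$. The lemma follows, because $aK=o(m)$ and $\Gamma(t)\le e^{t_0+|t|}$.

Assume (7) for the successors $w$ of $v$. Their sets $B_w$ are independent of the labels $y_w$. Since $\rho_v(t)\ge\rho_w(t+y_w)$ for every $w$,
$$\mathbb E[h(\rho_v(t))\mid\text{labels at }v]\le\kappa\min_w\Gamma(t+y_w).$$
This settles a forced level. At a free level, write $N=N_c$. Up to the factor $1+o(1)$ caused by conditioning, the same inequality gives the multiplier $1/(N+1)+\delta'$ when $|t|>t_1$. For $|t|\le t_1$, it shows that rows that are not tame contribute at most $\delta'\kappa\Gamma(t)$.

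It remains to treat $|t|\le t_1$ and tame rows. Put
$$A_w=\{s\in[-D,D]:t+y_w+s\in B_w\}.$$
Then $\rho_v(t)=|\bigcup_wA_w|$ and $|A_w|=\rho_w(t+y_w)$. For large $m$ we have $t_1+\log M\le K$, so $|A_w|\ge\varepsilon$ by (6).

Let $S=\sum_w|A_w|$ and $I=\sum_{w<w'}|A_w\cap A_{w'}|$. The union has measure at least $S-I$ and at least $S/2^d$. Therefore
$$\frac1{\rho_v(t)}\le\frac1S+\frac{2^dI}{S^2}.$$
Let $\mu_w$ be proportional to $1/\Gamma(t+y_w)$, with $\sum_w\mu_w=1$. The Cauchy–Schwarz inequality gives $1/S\le\sum_w\mu_w^2/|A_w|$. If $\rho_v(t)<\nu$, then every $|A_w|<\nu$. Hence
$$h(\rho_v(t))\le\sum_w\mu_w^2\,h(|A_w|)+2^d\sum_{w<w'}h(|A_w|)\frac{|A_w\cap A_{w'}|}{|A_w|}\mathbf 1\{|A_{w'}|<\nu\}.\tag{8}$$

*The first term of (8).* Put $\lambda=-(\log\Gamma)'(t)$. Given the labels, the expectation of this term is at most
$$\frac\kappa{\sum_w1/\Gamma(t+y_w)}\le\frac{(1+\delta')\kappa\Gamma(t)}{\sum_we^{\lambda y_w}},$$
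by (7) and the choice of $t_0$. Group the last denominator into $N$ row sums $z_i$, and use $1/\sum_iz_i\le N^{-2}\sum_i1/z_i$. Lemma 2(d) then gives
$$\mathbb E\,\frac1{\sum_we^{\lambda y_w}}\le\frac1{2N}\le\frac1{N+1}.$$

*The second term of (8).* Fix $w\ne w'$ and condition on $B_w$ and $B_{w'}$. By Lemma 2(b), the law of $(y_w,y_{w'})$ restricted to the tame event has density at most $M$. It is supported on $[-\log M,\log M]^2$.

Consider the intervals $t+y+[-D,D]$ with $|y|\le\log M$ and $\rho_{w'}(t+y)<\nu$. Any two of them cover all those in between, because $D\ge\log M$. So their union meets $B_{w'}$ in measure at most $2\nu$. Consequently, for each fixed $s\in[-D,D]$, the values of $y_{w'}$ in this range with $s\in A_{w'}$ and $|A_{w'}|<\nu$ have measure at most $2\nu$. Integrating over $s\in A_w$ gives
$$\int_{-\log M}^{\log M}|A_w\cap A_{w'}|\,\mathbf 1\{|A_{w'}|<\nu\}\,dy_{w'}\le2\nu|A_w|.$$
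There are at most $4^d/2$ pairs. By (7), the second term therefore contributes at most
$$8^dM\nu\int_{-\log M}^{\log M}\kappa\Gamma(t+y)\,dy\le2\cdot8^dM^3\nu\,\kappa\Gamma(t)=\delta'\kappa\Gamma(t).$$

Adding the contributions and restoring the conditioning, a free level multiplies $\kappa$ by at most
$$(1+o(1))\Big(\frac1{N+1}+3\delta'\Big)\le\frac{e^\delta}{N+1}.\qquad∎$$

### 4.3 Intersecting Shifted Sets

Call a measurable set $U\subseteq\mathbb R$ *porous* if every interval of length $4D$ contains measure at least $\nu$ outside $U$. Translates and subsets of porous sets are porous. The next lemma shows that two porous sets seldom line up.

**Lemma 4.** *For each $\eta\in(0,1)$ there is $\gamma>0$, depending only on $\eta$ and $\nu$, with the following property. If $U_0,U_1$ are porous and $u=\max(|U_0|,|U_1|)<\infty$, then*
$$|U_0\cap(U_1-y)|\le\min\Big\{\frac{u^2}\eta,\ u-\gamma\Big(\min(1,u)+\frac uD\Big)\Big\}\tag{9}$$
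*for all $y\in[-1/\eta,1/\eta]$ outside a set of measure at most $2\eta$.*

*Proof.* Assume $u>0$. The integral of the left side over all $y$ is $|U_0||U_1|\le u^2$. So the first bound fails on a set of measure at most $\eta$.

For the second bound, it suffices to prove that it holds on average over every set $E\subseteq[-1/\eta,1/\eta]$ of measure $\eta$. By symmetry assume $|U_1|=u$. Put
$$\phi=\mathbf 1_{U_1},\qquad\psi=\mathbf 1_E/\eta,\qquad g(t)=\int\phi(t+y)\psi(y)\,dy.$$
The average in question is $\int_{U_0}g\le(u+\|g\|_2^2)/2$. By Plancherel's theorem, this is at most
$$u-\frac1{4\pi}\int|\hat\phi(\omega)|^2\big(1-|\hat\psi(\omega)|^2\big)\,d\omega.\tag{10}$$

For $\omega\ne0$ and a suitable phase $\vartheta$, we have $|\hat\psi(\omega)|=\eta^{-1}\int_E\cos(\omega y-\vartheta)\,dy$. Put $\xi=\eta^2\min(1,|\omega|)/10$. The points $y\in[-1/\eta,1/\eta]$ at which $\omega y-\vartheta$ is within $\xi$ of $2\pi\mathbb Z$ have measure at most $\xi(1/\eta+4/|\omega|)\le\eta/2$. Hence
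$$1-|\hat\psi(\omega)|^2\ge\frac{1-\cos\xi}2\ge c_\eta\min(1,\omega^2)$$
for some $c_\eta>0$.

Let $\partial$ be the area of the set of pairs $(s,t)$ with $s\in U_1$, $t\notin U_1$ and $|s-t|\le1$. Again by Plancherel's theorem,
$$\partial=\frac1\pi\int|\hat\phi(\omega)|^2\Big(1-\frac{\sin\omega}\omega\Big)d\omega\le\frac2\pi\int|\hat\phi(\omega)|^2\min(1,\omega^2)\,d\omega.$$
So (10) is at most $u-c_\eta\partial/8$.

To bound $\partial$ from below, cut the line into intervals $J$ of length $4D$, and cut each $J$ into cells of length $1/2$. Call a cell *heavy* if at least half of it lies in $U_1$.

* If all cells of $J$ are heavy, pairs within cells contribute at least $|J\setminus U_1|/4\ge\nu/4$.
* If none is heavy, they contribute at least $|J\cap U_1|/4$.
* Otherwise some heavy cell is adjacent to one that is not, and these two contribute at least $1/16$.

Therefore
$$\partial\ge\frac\nu{16}\sum_J\min(1,|J\cap U_1|)\ge\frac\nu{128}\Big(\min(1,u)+\frac uD\Big),$$
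and we may take $\gamma=c_\eta\nu/1024$. ∎

### 4.4 Reaching the Remaining Targets

*Proof of Theorem 2.* Let $k=\lceil\delta m\rceil$. There are at least $(m-d)/d-a\ge k$ free levels. Cut the tree after the $k$-th of them. On each free level above the cut, keep only the two branches that set the unassigned members of $S_c$ to 0. The labels of these two branches form a row. This leaves $2^k$ nodes at the cut.

A *window* is an interval $[t-D,t+D]$ with $t\in2D\mathbb Z$. It is *reached* from a node $w$ at the cut if $\rho_w(t)\ge\nu$. Let $U_w$ be the set of points of $[-(C+2)m,(C+2)m]$ that lie in a window reached from $w$ but not in $B_w$. Every interval of length $4D$ contains a window, so $U_w$ is porous. Above the cut, define
$$U_v=\bigcap_w(U_w-y_w),$$
where $w$ ranges over the retained successors of $v$. These sets are also porous.

We first show that $|U_{\rm root}|<2^{-m}$ except with probability $e^{-m}$.

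At a free node with row $(L_0,L_1)$ and successor sets $U_0,U_1$, we have $|U_v|=|U_0\cap(U_1-y)|$ with $y=L_1-L_0$. Call the node *good* if (9) holds, and *bad* otherwise. The shift $y$ is independent of all later levels. Allowing for the conditioning, it has density at most $1/2$ and satisfies $\mathbb E|y|\le4$. So, given the later levels, the node is bad with probability at most $\eta+4\eta=5\eta$.

It follows that any $j$ specified free nodes on one path are all bad with probability at most $(5\eta)^j$. A union bound over paths and over subsets of their nodes shows that some path has at least $k/2$ bad nodes with probability at most $4^k(5\eta)^{k/2}$. Choose $\eta$, depending only on $\delta$, to make this at most $e^{-m}$.

Suppose there is no such path. Descend from the root, always to a successor whose set has the larger measure, and then read this path upward. The measure starts at $O(m)$, never increases, and obeys (9) at each good node. Thus:

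* $O(D\log(m/D))$ good nodes bring it below $D$;
* $O(D)$ more bring it below $\eta/2$;
* $O(\log m)$ more bring it below $2^{-m}$, by repeated squaring of $u/\eta$.

Since $D=o(m)$, the total is $o(m)<k/2$. This proves the claim about $U_{\rm root}$.

Now let $Q$ be the sum of $X_f$ over all levels above the cut, and put $r'=r+|Z|+1+Q$. Under (3), $r'\le(C+2)m$. Suppose that every window meeting $[-r',r']$ is reached from every node at the cut. Then each $t\notin B_{\rm root}$ with $|t|\le r+|Z|+1$ belongs to $U_{\rm root}$, which has measure less than $\varepsilon$. So for every $z\in[-r,r]$, the point $Z-z$ is within $\varepsilon$ of $B_{\rm root}$. Hence $z$ is within $2\varepsilon$ of $H$, as required.

It remains to bound the probability that $r'\le(C+2)m$ and one of these windows is not reached. The levels below the cut are independent of $Q$. By Lemma 3 and (5), this probability, given $Q$, is at most
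$$2^k\cdot O(m)\cdot e^{r'+D+2\delta m}\,2^{d(k+a)}\Lambda/\varepsilon=e^{|Z|+Q+O(\delta m)}\,e^r\Lambda/\varepsilon.$$
An upper bound on a probability stays valid when raised to the power $\theta=1-\delta$. We do this and take expectations. By (2),
$$\mathbb E\,e^{\theta Q}\le e^{aK}(2^d/\delta)^k=e^{O(\delta\log(1/\delta))m}.$$
Averaging over the conditioning of Section 4.1,
$$\mathbb E\,e^{\theta|Z|}\le\prod_{f\notin\mathcal F}\big(1+\mathbb E[e^{\theta X_f};X_f>\sqrt m]\big)=e^{o(m)}.$$
Finally, $(e^r\Lambda/\varepsilon)^\theta\le2^{\delta m}e^r\Lambda/\varepsilon$, because $\Lambda\ge2^{-m}$. The exceptional probabilities $e^{-m}$ are smaller than $\Lambda$, and there are $O(\log m)$ thresholds $K$. This gives the required bound. ∎

## 5 $MB(T)$ as the Solution under 0/1-Loss

We now show that every member of the blanket is needed, at all thresholds in $[-R,R]$ at once.

**Theorem 3.** *Fix $d$. For every $d$-bounded graph $G$ and every $R\ge0$,*
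$$\pi_R(G)\le e^{R+o(m)}\Lambda(G),$$
*where the term $o(m)$ depends only on $d$.*

*Proof.* Fix $\delta\in(0,1)$, and put $\theta=1-\delta$ and $\ell=\lceil6/\delta\rceil$. Let $V\in MB(T)$. We show that the probability that $V$ is not needed at some $\tau\in[-R,R]$ is at most $e^{R+2\delta m+o(m)}\Lambda$. Lemma 1 and a union bound over $V$ then give the theorem, since $\delta$ is arbitrary.

For $x$ with $V=0$, write $x'$ for the result of changing $V$ to 1. We use Theorem 2 with $k_0=d(\ell+2)$, and we always raise its bound to the power $\theta$.

*Case 1: $V$ lies in at most $\ell+1$ scopes.* Let $\mathcal F$ consist of the corresponding tables and the table of $T$. Let $\sigma$ set all their scopes to 0. For $x$ extending $\sigma$,
$$F(x)=Z+y,\qquad F(x')=Z+\Delta+y,$$
where $y$ ranges over $H$. The numbers $Z$ and $\Delta$ depend only on the tables in $\mathcal F$, so they are independent of $H$.

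Put $\varepsilon=\min(1,|\Delta|/3)$ and $r=R+|Z|+2$. If $H$ is $\varepsilon$-dense in $[-r,r]$, then for every $\tau\in[-R,R]$ it has a point within $\varepsilon$ of $\tau-Z-\frac32\varepsilon\operatorname{sign}\Delta$. That point shows that $V$ is needed at $\tau$. So the probability we want is at most
$$\big(e^{R+o(m)}\Lambda\big)^\theta\ \mathbb E\big[e^{\theta|Z|}(1+3|\Delta|^{-\theta})\big].$$
As $\Lambda^\theta\le2^{\delta m}\Lambda$, it is enough to bound the expectation by a constant depending on $d$ and $\delta$.

Choose one table whose scope contains $V$, and let $\alpha$ and $\beta$ be its entries at $x$ and $x'$. The other tables are independent of it, and every entry $L$ has $\mathbb E\,e^{\theta|L|}<\infty$. Conditioning on them, we only need
$$\sup_z\ \mathbb E\big[e^{\theta|\alpha|}\,|\beta-\alpha-z|^{-\theta}\big]<\infty.$$
If the table is not that of the child $V$, then $\beta$ is independent of $\alpha$ and has bounded density, and the bound follows. Otherwise $(\alpha,\beta)$ is a row, and
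$$e^{\theta|\alpha|}\le(1-p)^{-\theta}+(1-q)^{-\theta}.$$
Condition on $p$ for the first summand and on $q$ for the second. In each case $\beta-\alpha$ has bounded density by Lemma 2(b), and the bound follows again.

*Case 2: $V$ lies in at least $\ell+2$ scopes.* Then $V$ is a parent of $\ell$ distinct children $c_1,\dots,c_\ell$ of $T$. Let $\mathcal F$ consist of their tables and the table of $T$. Let $\sigma_0$ set all these scopes to 0. For $1\le j\le\ell$, let $\sigma_j$ differ from $\sigma_0$ only in setting $c_j=1$. For $0\le j\le\ell$, let $Z_j$ be the sum of the tables of $\mathcal F$ at $\sigma_j$, and let $H_j$ be the set that Theorem 2 associates with $\sigma_j$.

Put $\varepsilon=e^{-\delta m}$ and $r_j=R+|Z_j|+5$. Each $Z_j$ is independent of $H_j$, and $\mathbb E\,e^{\theta|Z_j|}$ is bounded. So, except with probability $e^{R+2\delta m+o(m)}\Lambda$, every $H_j$ is $\varepsilon$-dense in $[-r_j,r_j]$. Also, the values of $F$ are almost surely distinct, since two different arguments use different entries of some table.

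Suppose that both properties hold and that $V$ is not needed at some $\tau\in[-R,R]$. Define
$$W=\{x:V=0\text{ in }x,\ F(x')>\tau\},$$
$$F_j(W)=\min\{F(x):x\in W,\ x\text{ extends }\sigma_j\}.$$
We claim that
$$\tau\le F_j(W)\le\tau+6\varepsilon\qquad(0\le j\le\ell).\tag{11}$$
The lower bound holds because $V$ is not needed. For the upper bound, apply density at $\tau-Z_j+2\varepsilon$ and at $\tau-Z_j+5\varepsilon$. This gives two extensions $x$ of $\sigma_j$ with $\tau<F(x)\le\tau+6\varepsilon$. Both have $F(x')\ge\tau$, and at most one has equality. So one of them lies in $W$.

We show that (11) is very unlikely. For $j\ge1$, let $\alpha_j$ be the entry of the table of $c_j$ at $\sigma_j$, and let $\beta_j$ be the other entry of its row. Condition on all entries except $\alpha_1,\dots,\alpha_\ell$.

No $\alpha_j$ is used when $V=1$. Hence the conditioning determines a list of at most $2^m$ sets that $W$ can equal as $\tau$ varies. Moreover, $\alpha_j$ is not used at $\sigma_i$ for $i\ne j$. So, for each listed set, the conditioning determines $F_0(W)$ and all the numbers $F_j(W)-\alpha_j$. By (11), $|F_j(W)-F_0(W)|\le6\varepsilon$. This confines each $\alpha_j$ to a determined interval of length $12\varepsilon$.

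Let $\chi(\beta_j)$ be the supremum, over intervals of that length, of the probability that $\alpha_j$ lies in the interval given $\beta_j$. Put $\zeta=\varepsilon^{1/3}$. The event that $|p-q|<\zeta$ or $|\beta_j|>\log(1/\zeta)$ has probability at most $3\zeta$. Off this event the joint density of the row is at most $1/\zeta$. Thus
$$\mathbb E\,\chi(\beta_j)\le3\zeta+\zeta^{-1}\cdot12\varepsilon\cdot2\log(1/\zeta)\le27\zeta.$$
The $\ell$ rows are independent. So the probability that (11) holds for some $\tau$ is at most
$$2^m(27\zeta)^\ell\le27^\ell\,2^me^{-2m}\le27^\ell\Lambda.\qquad∎$$

Theorems 1 and 3 give $\pi_0(G)=e^{o(m)}\Lambda(G)$ for every $d$-bounded polytree in which $T$ has no parents. They also identify the worst case.

**Theorem 4.** *Put $\gamma_1=1/2$, $\gamma_2=3^{-1/2}$, and $\gamma_d=5^{-1/3}$ for $d\ge3$. For fixed $d$ and $R=o(m)$, the maximum of $\pi_R(G)$ over $d$-bounded graphs with $|MB(T)|=m$ is $\gamma_d^{\,m}e^{o(m)}$.*

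*Proof.* For $s=0,1,2,3$, the number $(2^s+1)^{-1/(s+1)}$ equals $1/2$, $3^{-1/2}$, $5^{-1/3}$ and $3^{-1/2}$ respectively. For $s\ge4$ it is below $2^{-4/5}<5^{-1/3}$. Its maximum over $0\le s\le d-1$ is therefore $\gamma_d$. Hence $\Lambda(G)\le\gamma_d^{\,m-d}$, and Theorem 3 gives the upper bound.

For the lower bound, put $s=\min(d-1,2)$. Let $T$ have no parents and $\lfloor m/(s+1)\rfloor$ children, each with $s$ further parents of its own. Complete the blanket with at most two children that have no further parents. Theorem 1 gives $\pi_R(G)\ge\pi_0(G)\ge\gamma_d^{\,m}/4$. ∎

The examples of Theorem 1 use the randomness of the class prior. For the Simple Bayes graph, in which $T$ is the only parent of every feature, the exponent is unchanged when the prior is fixed.

**Proposition 1.** *Suppose that $T$ has no parents and that $P(T=1)\in(0,1)$ is fixed rather than random. Then Theorem 3 still holds, with $o(m)$ depending also on this prior. For the Simple Bayes graph, $\pi_0=2^{-m+o(m)}$.*

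*Proof.* Theorem 2 does not use the entries of the table of $T$. In the proof of Theorem 3, that table now has empty scope and only adds a constant to $Z$ and to each $Z_j$. This gives the upper bounds.

For the lower bound, let $m\ge2$ and $\varepsilon=2^{-m}$. With probability $\varepsilon/6$, the first feature has $p\in[1/3,2/3]$ and $|p-q|\le\varepsilon/4$. Both of its entries then lie in $[-\varepsilon,\varepsilon]$.

The other tables are independent of this event. They produce $2^{m-1}$ sums, each with density at most $1/2$. With probability at least $1/2$, none of these sums lies in $[-\varepsilon,\varepsilon]$. The first feature then never affects the sign of $F$, so it can be dropped. Thus $\pi_0\ge2^{-m}/12$. ∎

## 6 Implications for Filters

TA's impossibility theorem for relevancy concerns arbitrary metrics. Theorem 3 shows that, on almost all of the parameter space, one definition of relevancy serves a whole continuum of natural metrics. For binary $d$-bounded networks and any fixed $c<\frac13\log5$, the blanket is the unique solution for every cost ratio between $e^{-cm}$ and $e^{cm}$, outside a set of exponentially small volume.

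A random network is almost surely faithful [7]. Given faithfulness and reliable independence tests, TA's algorithm IAMB returns $MB(T)$ [9]. It is therefore an optimal filter for all these losses at once, outside the same small set. Under 0/1-Loss, no filter or wrapper can drop even one member of the blanket without raising the risk, except on a fraction at most $5^{-m/3+o(m)}$ of the parameters.

These conclusions concern exact optimality in the sample limit. A needed feature may lower the risk by very little, and a metric that charges for features may rightly discard it. The bounds are also asymptotic, so they leave room for TA's remark when the blanket is small or the parameters are far from uniformly random.

## 7 Conclusions

We have measured how often 0/1-Loss permits a smaller feature set than the Markov Blanket. For uniformly random binary networks of bounded in-degree, the probability is at most $e^{o(m)}\prod_c(2^{|S_c|}+1)^{-1}$. This bound has the correct exponent for polytrees in which the target has no parents. Once three parents are allowed, the worst case is $5^{-m/3+o(m)}$. In the extremal networks, being able to drop one feature is no likelier, on the exponential scale, than being able to drop them all.

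The worst-case exponent is the same for every $d\ge3$, but our term $o(m)$ depends on $d$. We leave open whether the bound holds with no restriction on the number of parents.
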